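# Bernstein and cumulant inequalities for weakly dependent sums, with a logarithmic price for a small variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doukhan and Neumann [Stochastic Process. Appl. 117 (2007) 878–903] proved a Bernstein-type inequality for a sum $S_n$ of centred random variables whose products have covariances decaying like $\exp(-cs^{1/\mu})$ in the time gap $s$, and whose moments grow at most like $M^k(k!)^\nu$. When it is used with the true variance $\sigma_n^2$, its scale parameter grows like $n/\sigma_n^2$. Under the same assumptions we replace this ratio by a power of its logarithm. If $\gamma=\mu+\nu>1$, then $S_n$ exceeds
$$\sigma_n\sqrt{2x}+C\{x\log^\gamma(e+n/\sigma_n^2)+x^\gamma\}$$
with probability at most $e^{-x}$, where $C$ depends only on the constants in the assumptions. Both remainder terms are of optimal order. For $\gamma\le1$ we prove a similar bound, whose logarithmic factor we do not show to be optimal. For $\gamma>1$, a companion cumulant bound gives asymptotic normality whenever $\sigma_n/(\log n)^\gamma\to\infty$, and this threshold is sharp.

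*MSC:* 60E15; 60F05

*Keywords:* Bernstein inequality; Cumulants; Degenerate variance; Weak dependence

## 1. Introduction

Bernstein's inequality for bounded independent variables involves the variance of the sum but not the number of summands. This property is hard to keep under dependence. In a triangular array the variance $\sigma_n^2$ may be far smaller than $n$, because the summands are sparse or because they nearly cancel, and upper bounds on dependence coefficients do not record this. We study the problem in the framework of Doukhan and Louhichi [2], which rests on covariances and covers noncausal as well as nonmixing processes.

Following Kallabis and Neumann [9], Doukhan and Neumann [3] proved a Bernstein-type inequality under a bound on covariances of products, with a decay exponent $\mu$ and a moment exponent $\nu$. It has the exact Gaussian term and the tail exponent $1/(\mu+\nu+2)$. Its scale parameter contains the factor $n/\sigma_n^2$, so the Gaussian term dominates only if $\sigma_n\gg n^{1/3}$. We know of no published improvement under these assumptions.

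More is known under other assumptions. Merlevède, Peligrad and Rio [10,11] treated strongly mixing and $\tau$-mixing sequences and reached the tail exponent $1/(\mu+\nu)$ when $\mu+\nu>1$. Their Gaussian term has an unspecified constant and a variance proxy built from absolute values of covariances. On the other hand, [11] covers maxima of partial sums, which we do not. Related inequalities are due to Adamczak [1] for Markov chains and to Wintenberger [14] under coupling conditions. Jirak [8] found optimal ranges for Cramér-type moderate deviations of stationary Bernoulli shifts with positive long-run variance. Hafouta [5] proved moderate deviations and moment bounds with no growth rate imposed on the variance, under $\phi$-mixing.

In this paper we keep the assumptions of [3] and show that a small variance costs only a power of $\log(e+n/\sigma_n^2)$. For $\mu+\nu>1$ we find the exact power, which is $\mu+\nu$. In that case the same inequality has the exact Gaussian term and the optimal tail exponent $1/(\mu+\nu)$. For $\mu+\nu\le1$ a gap remains between our upper and lower bounds on the logarithmic factor.

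A second result bounds every cumulant by the true variance times logarithmic factors. It is close in spirit to Janson's criterion [7] and to the quantitative Marcinkiewicz theorems of Michelen and Sahasrabudhe [12] and Eremenko and Fryntov [4]. The latter theorems need a zero-free region for a generating function, whereas here the moment generating function need not exist. We use instead the fact that cumulants are almost additive over adjacent intervals. Lemma 10, which exploits this, is the main new step.

Section 2 states the two inequalities, and Section 3 connects their assumptions with the usual weak dependence conditions. Applications follow in Section 4 and examples showing sharpness in Section 5. Section 6 contains the remaining proofs.

## 2. A Bernstein-type inequality and a cumulant bound

Let $X_1,\dots,X_n$ be real random variables with mean zero, $S_n=X_1+\dots+X_n$ and $\sigma_n^2=\operatorname{var}(S_n)$. No stationarity is assumed. Let $K,M,L_1>0$, $L_2\ge1$ and $\mu,\nu\ge0$, and let $\rho$ be a nonnegative nonincreasing sequence. The conditions of [3] are that, whenever $1\le s_1\le\dots\le s_u\le t_1\le\dots\le t_v\le n$,
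$$|\operatorname{cov}(X_{s_1}\cdots X_{s_u},X_{t_1}\cdots X_{t_v})|\le K^2M^{u+v-2}((u+v)!)^\nu\,\Psi(u,v)\,\rho(t_1-s_u),\tag{1}$$
and that, for all integers $k\ge0$,
$$\sum_{s\ge0}(s+1)^k\rho(s)\le L_1L_2^k(k!)^\mu,\tag{2}$$
$$\mathbb E|X_t|^k\le(k!)^\nu M^k.\tag{3}$$
We allow any $\Psi(u,v)\le2^{u+v}$, which includes the four functions used in [3]. The condition $L_2\ge1$ can always be met by enlarging $L_2$.

Let $A_n>0$ be any number with $A_n\ge\sigma_n^2$. Put
$$\gamma=\mu+\nu,\qquad \Lambda_n=\log\Big(e+\frac{nK^2L_1}{A_n}\Big),\qquad b=ML_2\log^\mu\Big(e+\frac{K^2L_1}{M^2L_2}\Big),$$
$$G(x)=\begin{cases}x^\gamma,&\gamma>1,\\ x\log^3(e+x),&\gamma\le1,\end{cases}\qquad H(x)=\begin{cases}x^{\gamma-1},&\gamma>1,\\ \log(e+x),&\gamma=1,\\ 1,&\gamma<1.\end{cases}$$

**Theorem 1.** *Assume (1)–(3). There is a constant $C$, depending only on $\mu$ and $\nu$, such that for all $x>0$,*
$$\mathbb P\Big(S_n\ge\sqrt{2A_nx}+Cb\,x\{G(\Lambda_n)+H(x)\}\Big)\le e^{-x}.\tag{4}$$
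*If $\gamma>1$, then also, for all $t\ge0$,*
$$\mathbb P(S_n\ge t)\le\exp\Big(-\frac{t^2/2}{A_n+B_n^{1/\gamma}t^{2-1/\gamma}}\Big),\qquad B_n=2Cb\,\Lambda_n^\gamma.\tag{5}$$

**Remark 2.** (i) Theorem 1 of [3] has the form (5), with $\gamma+2$ in place of $\gamma$ and with
$$B_n=2(K\vee M)L_2\Big(\frac{2^{4+\gamma}nK^2L_1}{A_n}\vee1\Big).$$
For instance, if the constants are fixed and $A_n=\sigma_n^2=\sqrt n$, the scale parameter drops from order $\sqrt n$ to order $(\log n)^\gamma$.

(ii) For $\gamma>1$, both remainder terms in (4) are of optimal order; see Proposition 6.

(iii) For $\gamma\le1$, Proposition 6 gives the lower bound $\Lambda_n^\gamma$ for the factor $G(\Lambda_n)$. Thus (4) may lose a factor $\log^3(e+\Lambda_n)$ when $\gamma=1$, and more when $\gamma<1$. The logarithm in $H$ is necessary for $(\mu,\nu)=(1,0)$. We make no such claim for the other pairs with $\gamma=1$.

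Write $\Gamma_k(\xi)$ for the $k$-th cumulant of $\xi$.

**Theorem 3.** *Assume (1)–(3). There is a constant $C$, depending only on $\mu$ and $\nu$, such that for all $k\ge3$,*
$$|\Gamma_k(S_n)|\le k!\,A_n\,\big(Cb\,G(k\vee\Lambda_n)\big)^{k-2}.$$

**Remark 4.** Expressing moments through cumulants, we obtain for each integer $p\ge3$ the Rosenthal-type bound
$$|\mathbb ES_n^p-\sigma_n^p\,\mathbb EZ^p|\le C(p,\mu,\nu)\sum_{1\le u<p/2}A_n^u\,\big(bG(\Lambda_n)\big)^{p-2u},\qquad Z\sim\mathcal N(0,1).$$
Theorem 3 of [3] needs only finitely many moments, but has $(nK^2)^u$ where we may take $\sigma_n^{2u}$.

## 3. Weak dependence

A process $(Z_t)$ in $\mathbb R^d$ is *$\lambda$-weakly dependent* with coefficients $\epsilon_s$ if
$$|\operatorname{cov}(g_1(Z_{s_1},\dots,Z_{s_u}),g_2(Z_{t_1},\dots,Z_{t_v}))|\le(u\operatorname{Lip}g_1+v\operatorname{Lip}g_2+uv\operatorname{Lip}g_1\operatorname{Lip}g_2)\,\epsilon_{t_1-s_u}$$
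for all indices ordered as in (1) and all Lipschitz functions with $|g_1|,|g_2|\le1$. Lipschitz constants refer to the sum of the norms of the arguments. This notion includes $\theta$-, $\eta$- and $\kappa$-dependence, and many models are listed in [3, Section 5]. The following fact is essentially [3, Proposition 8].

**Proposition 5.** *Suppose that $\epsilon_s\le a_1\exp(-a_2s^{1/\mu})$ with $a_1,a_2,\mu>0$. Let $|F_t|\le1/2$ and $\operatorname{Lip}F_t\le D$, where $D\ge1$. Then $X_t=F_t(Z_t)-\mathbb EF_t(Z_t)$ satisfies (1)–(3) with $M=1$, $K=D$, $\nu=0$, and with $L_1,L_2$ depending only on $a_1,a_2,\mu$.*

Indeed, a product of the centred functions is bounded by $1$ and is $D$-Lipschitz, and $u+v+uv\le2^{u+v}$. Condition (2) follows from $(s+1)^{k+2}\exp(-a_2s^{1/\mu})\le C^{k+1}(k!)^\mu$. Note that $D$ enters (4) only through its logarithm.

## 4. Applications

### 4.1. Arrays with slowly growing variance

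Consider a triangular array whose rows satisfy (1)–(3) with fixed constants. If $\sigma_n/G(\log n)\to\infty$, then by Theorem 3 every cumulant of $S_n/\sigma_n$ of order at least three tends to zero. Hence $S_n/\sigma_n\to\mathcal N(0,1)$ in distribution, with convergence of all moments.

For $\gamma>1$ the condition reads $\sigma_n/(\log n)^\gamma\to\infty$. Section 5 gives an array with $\sigma_n\asymp(\log n)^\gamma$ and a Poisson limit. For comparison, Janson's criterion [7] combined with the cumulant bound of [3] requires $\sigma_n\ge n^\varepsilon$ for some $\varepsilon>0$.

### 4.2. Kernel density estimation

Let $(Z_t)$ be stationary and as in Proposition 5, with $\mu\ge1$. Assume that $Z_0$ and the pairs $(Z_0,Z_s)$, $s\ge1$, have uniformly bounded densities. For a compactly supported Lipschitz kernel $\mathcal K$, put
$$\hat f_n(z)=\frac1{nh_n^d}\sum_{t=1}^n\mathcal K\Big(\frac{Z_t-z}{h_n}\Big).$$
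If $h_n\to0$ and $nh_n^d\ge(\log n)^{4\mu+2}$, then for every $a>0$,
$$\sup_{\|z\|\le n^a}|\hat f_n(z)-\mathbb E\hat f_n(z)|=O\Big(\sqrt{\log n/(nh_n^d)}\Big)\quad\text{a.s.}$$

To see this, note that the summands have covariance at most $C\min(h_n^{2d},h_n^{-2}\epsilon_s)$ at lag $s\ge1$. So we may take $A_n=Cnh_n^d$. For $x$ of order $\log n$, the remainder in (4) is $O((\log n)^{2\mu+1}(\log\log n)^3)$, which is $o(\sqrt{A_nx})$. A grid of polynomial size, the Lipschitz property and the Borel–Cantelli lemma finish the argument.

Under $\lambda$-dependence, the corresponding argument in [3, Section 4.2.1] requires $h_n\ge n^{-c}$ with $c<1/(3d+6)$.

## 5. Examples

All sequences in this section satisfy (1)–(3) with $\Psi\equiv1$ and with constants depending only on $\mu,\nu$. We take $A_n=\sigma_n^2$. The positive constants $c,C$ also depend only on $\mu,\nu$.

**Proposition 6.** *(a) For any $\mu,\nu\ge0$, $y\ge3$ and $x\in\{5,10,15,\dots\}$ there is a sequence with $\Lambda_n\le Cy$ and*
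$$\mathbb P(S_n\ge\sigma_n\sqrt{2x}+xy^\gamma/10)>e^{-x}.$$

*(b) If $\gamma>1$, then for every large $x$ there is a sequence with $\Lambda_n\le C$ and $\mathbb P(S_n\ge\sigma_n\sqrt{2x}+cx^\gamma)>e^{-x}$.*

*(c) If $(\mu,\nu)=(1,0)$, then for arbitrarily large $x$ there is a sequence with $\Lambda_n\le C$ and $\mathbb P(S_n\ge\sigma_n\sqrt{2x}+cx\log x)>e^{-x}$.*

**Proof.** *(a) Rare constant blocks.* Let $\ell=\lceil y^\mu\rceil$, $q=e^{-2y}$ and $n=N\ell$. With independent Bernoulli($q$) variables $\xi_i$, put $X_t=y^\nu(\xi_{\lceil t/\ell\rceil}-q)$. For $k\ge1$ and $M=1\vee\nu^\nu$,
$$\mathbb E|X_t|^k\le2e^{-2y}y^{\nu k}\le2e^{-y}M^k(k!)^\nu.$$
A covariance in (1) vanishes unless the gap is smaller than $y^\mu$, and it is always at most $2\mathbb E|X_t|^{u+v}$ in modulus. So (1)–(3) hold with $K=2M$ and $\rho(s)=\exp(-s^{1/\mu})$, read as $\mathbf 1\{s=0\}$ if $\mu=0$. Moreover $n/\sigma_n^2\le2e^{2y}$.

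Write $x=5m$ and choose $N$ with $m/100\le Nq\le m/50$. The event $\sum_i\xi_i=m$ has probability at least $(Nq/m)^me^{-2Nq}>e^{-x}$. On this event,
$$S_n-\sigma_n\sqrt{2x}\ge y^\nu\ell m\,(0.98-5^{-1/2})\ge xy^\gamma/10.$$

The choice $N=\lceil1/q\rceil$ with $y\to\infty$ gives instead $\sigma_n\asymp(\log n)^\gamma$ and a centred Poisson limit for $S_n/\sigma_n$, as announced in Section 4.1.

*(b) One block.* Take $N=1$ above and append $\ell$ independent random signs. This preserves (1)–(3) and makes $\sigma_n^2\asymp n\asymp y^\mu$. With $x=2y+1$ we have $\mathbb P(S_n\ge y^\gamma/2)\ge q/2>e^{-x}$, while $\sigma_n\sqrt{2x}=O(y^{(1+\mu)/2})=o(y^\gamma)$.

*(c) Long runs.* The function $\varphi(\ell)=\ell/(3+\log\ell)$ is increasing and concave on $[1,\infty)$. For $B\subset\{1,\dots,N\}$, let $F(B)$ be the minimum of $\sum\varphi(|I|)$ over all covers of $B$ by intervals $I$. Then $F$ is monotone and subadditive. Put $\pi(B)=\exp(-N^2F(B)-N|B|)$. Since
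$$\sum_{B'\supset B}(-1)^{|B'\setminus B|}\pi(B')\ge\pi(B)(1-2^Ne^{-N})>0,$$
Möbius inversion gives $\{0,1\}$-valued variables $\xi_1,\dots,\xi_N$ with $\mathbb E\prod_{i\in B}\xi_i=\pi(B)$.

Let $B_1<B_2$ be nonempty, with $g$ indices strictly between them, and suppose $F(B_1\cup B_2)<F(B_1)+F(B_2)$. Then some interval of an optimal cover of $B_1\cup B_2$ meets both sets and becomes more expensive when these $g$ indices are deleted. By concavity its length $\ell$ satisfies $2\varphi((\ell-g)/2)>\varphi(\ell)$. As $2\varphi(\ell/4)\le\varphi(\ell)$ for $\ell\ge4$, we must have $g<\ell/2$. Therefore
$$\frac{\ell-g}{3+\log\ell-\log4}>\frac{\ell}{3+\log\ell},$$
which gives $g\le2\varphi(\ell)\le2F(B_1\cup B_2)$. It follows that, whether or not $F$ is additive on the pair,
$$|\pi(B_1\cup B_2)-\pi(B_1)\pi(B_2)|\le e^{-N^2g/2}.$$
For arbitrary sets the left side is at most $e^{-N^2/3}$.

Put $X_t=\xi_{\lceil t/N^2\rceil}-\mathbb E\xi_1$ for $t\le N^3$. Expand the products in (1) and treat gaps $s\le4N^2$ and $s>4N^2$ separately. This bounds the covariance by $2^{u+v}e^{-s/12}$. Now append $N^3$ independent signs, so that $\sigma_n^2\asymp n$. With $x=N^2\varphi(N)+N^2+1$ we have $\mathbb P(S_n\ge N^3/2)>e^{-x}$. Finally $N^3\asymp x\log x$ and $\sigma_n\sqrt{2x}=o(N^3)$. □

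## 6. Proofs

### 6.1. Proofs of the main theorems

Below, $C$ and $c$ are positive constants that depend only on $\mu,\nu$ and may change from line to line.

Lemma 10 converts approximate additivity of cumulants into a bound by the variance. We apply it twice: first on short intervals, to improve the additivity estimate itself, and then with the improved estimate. Lemmas 11 and 12 lead from low orders to high orders.

Put $r(s)=\exp(-\lfloor(s/2)^{1/\mu}\rfloor)$ if $\mu>0$, and $r(s)=\mathbf 1\{s\le1\}$ if $\mu=0$. For integers $j,k\ge1$ we have $r(s)\le e^{-j}$ when $s\ge2j^\mu$, and $s^{k+2}r(s)^{1/2}\le(Ck^\mu)^k$. Hence
$$\sum_{s\ge1}s^kr(s)\le(Ck^\mu)^k,\qquad\sum_{s\ge2j^\mu}s^kr(s)\le e^{-j/2}(Ck^\mu)^k.\tag{6}$$
The following normalization is proved in Section 6.2.

**Lemma 7.** *Under (1)–(3) there are $0<\beta\le Cb$, $\delta\in(0,1]$ and centred variables $Y_1,\dots,Y_N$ such that $S_n=\beta\sum_tY_t$ and $\delta N\beta^2\le CnK^2L_1$. Moreover, for ordered indices and $k=u+v\ge2$,*
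$$\mathbb E|Y_t|^k\le\delta(k!)^\nu,\qquad|\operatorname{cov}(Y_{s_1}\cdots Y_{s_u},Y_{t_1}\cdots Y_{t_v})|\le\delta(k!)^\nu r(t_1-s_u).\tag{7}$$

For an interval $J\subset\{1,\dots,N\}$ write $S_J=\sum_{t\in J}Y_t$, $\sigma_J^2=\operatorname{var}(S_J)$ and $\Gamma_k(J)=\Gamma_k(S_J)$. For adjacent intervals define the *defect*
$$\Delta_k(J,J')=\Gamma_k(J\cup J')-\Gamma_k(J)-\Gamma_k(J').$$
Let $D_k(I)$ be the largest of the numbers $|\Delta_k(J,J')|$ with $J,J'\subset I$ and $|\Gamma_k(Y_t)|$ with $t\in I$. Adding one point at a time gives
$$|\Gamma_k(I)|\le2|I|D_k(I).\tag{8}$$
We begin with a localized form of the cumulant estimate in [3, Lemma 14].

**Lemma 8.** *For $k\ge2$ and every interval $I$, we have $D_k(I)\le\delta k!(Ck^{\gamma+1})^k$. There are also integers $\ell_k\le Ck(k\log k)^\mu$ such that*
$$D_k(I)\le\delta+3\max\{|\Gamma_k(B)|:\ B\text{ a subinterval of }I,\ |B|\le2\ell_k\}.$$

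**Proof.** The joint cumulant of $Y_{t_1},\dots,Y_{t_k}$ is
$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{E\in\pi}\mathbb E\prod_{i\in E}Y_{t_i},$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. Since $\sum_\pi|\pi|!\le k^k$, we get $|\Gamma_k(Y_t)|\le\delta k^k(k!)^\nu$.

Suppose that the largest gap between the ordered indices is $s\ge1$. If every moment is factorized at this gap, the expression becomes a joint cumulant of two independent groups, which is zero. A moment of order $l$, factorized or not, is at most $(l!)^\nu$ in modulus, and factorizing changes it by at most $\delta(l!)^\nu r(s)$. So the joint cumulant is at most $\delta k^k(k!)^\nu r(s)$ in modulus.

The defect $\Delta_k(J,J')$ is the sum of the joint cumulants over the $k$-tuples from $J\cup J'$ that meet both intervals. At most $(2ks)^k$ of these have largest gap $s$. The first claim now follows from (6).

By (6) again, with $j=\lceil Ck\log k\rceil$, the tuples with largest gap at least $2j^\mu$ contribute at most $\delta$ in total absolute value. Put $\ell_k=\lceil2kj^\mu\rceil$. Shortening $J$ and $J'$ to their at most $\ell_k$ points nearest the cut discards only such tuples. This gives the second claim. □

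The case $k=2$ shows that, for disjoint subintervals $J_1,\dots,J_m$ of $I$,
$$\sigma_I^2\le C\delta|I|,\qquad\sum_{i=1}^m\sigma_{J_i}^2\le\sigma_I^2+C_0m.\tag{9}$$
For the second inequality, complete the $J_i$ to a partition of $I$ into at most $2m+1$ intervals.

Given an order $d\ge2$, we calculate with polynomials modulo $z^{d+1}$ and the submultiplicative norms $\|\sum a_kz^k\|_R=\sum|a_k|R^k$. Put
$$P_J(z)=\sum_{k=2}^d\Gamma_k(J)\frac{z^k}{k!},\qquad Q_J(z)=\sum_{k=2}^d\mathbb ES_J^k\,\frac{z^k}{k!}.$$
Then $Q_J=e^{P_J}-1$ and $P_J=\log(1+Q_J)$. Consequently a bound $k!\tau^k$ on the cumulants of orders $k\le d$ implies a bound $k!(C\tau)^k$ on the moments of these orders, and conversely.

For odd $k$ we have $|y|^k/k!\le y^{k-1}/(k-1)!+y^{k+1}/(k+1)!$. Hence, for even $d$,
$$\sum_{k=2}^d\frac{|y|^k}{k!}\le3\sum_{k=2,4,\dots,d}\frac{y^k}{k!}.\tag{10}$$

For even $d$ and $y>0$, let $\Pi_y$ be the probability on $\{2,4,\dots,d\}$ with weights proportional to $y^k/k!$. The next fact is proved in Section 6.2.

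**Lemma 9.** *There are absolute constants $m_0\ge3$ and $C$ such that, for all $y>0$, $m\ge m_0$, even $d\ge8m$ and $a\ge4$,*
$$\sum_k\min\{(k-m)^2,am\}\,\Pi_y(k)\ge m-1-\frac{Cm}a,\qquad\Pi_y([2,2m_0])\le\frac1{10}+C\,\Pi_y(2).$$

**Lemma 10.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ be even and $h>0$, and suppose that $D_k(I)\le\delta k!h^k$ for $2\le k\le d$. Then*
$$|\Gamma_k(I)|\le k!\,\big(\sigma_I^2+e^{-d}\delta|I|h^2\big)(Cdh)^{k-2},\qquad2\le k\le d.$$

**Proof.** By scaling we may take $h=1$. Put $w=\sigma_I^2+2e^{-d}\delta|I|$, so that $|\Gamma_k(I)|\le e^dw\,k!$ by (8). The superscript "ev" denotes the even part of a polynomial. Let $F(R)=\|P_I^{\rm ev}\|_R$, and let $R_1\le1/48$ be a small absolute constant.

*Step 1: cumulants are close to the moments of a positive measure.* This step is a finite-order analogue of the classical accompanying infinitely divisible law.

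Fix $0<R\le R_1$. Divide $I$ into blocks from left to right, closing a block $B$ as soon as $\|P_B\|_R\ge R$. A defect or a single point contributes at most $\sum_{k\ge2}R^k\le2R^2$ to the norm. So adding a point changes $\|P_B\|_R$ by at most $4R^2$, and every block has $\|P_B\|_R\le2R$. It follows that
$$\|Q_B-P_B\|_R\le\|P_B\|_R^2\le2R\|P_B\|_R.$$

Let $\Sigma=\sum_B\|P_B\|_R$ and $Q=\sum_BQ_B$. There are at most $\Sigma/R$ cuts, so $\|P_I-\sum_BP_B\|_R\le2R\Sigma$. Hence $\|P_I-Q\|_R\le4R\Sigma$.

By (10), $\|P_B\|_R\le2\|Q_B\|_R\le6\|Q_B^{\rm ev}\|_R$. Even moments are nonnegative, so $\Sigma\le6\|Q^{\rm ev}\|_R$. Since $24R\le1/2$, we obtain $\|Q^{\rm ev}\|_R\le2F(R)$ and
$$\|P_I-Q\|_R\le48RF(R),\qquad\|P_I\|_R\le7F(R).\tag{11}$$

It therefore suffices to show $F(R_0)\le K_0wR_0^2$ for $R_0=c_0/d$, with absolute constants $K_0\ge1$ and $c_0\le R_1$. Suppose that this fails.

Let $\pi_R(k)=|\Gamma_k(I)|R^k/(k!F(R))$ for $k=2,4,\dots,d$, and let $m(R)$ be the mean of this probability. Differentiation gives $Rm'(R)=\operatorname{var}(\pi_R)$, so $m$ is nondecreasing. The probability $\tilde\pi_R$ on the same set with weights proportional to $\sum_B\mathbb E(RS_B)^k/k!$ is a mixture of the laws $\Pi_y$. By (11),
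$$\sum_k|\pi_R(k)-\tilde\pi_R(k)|\le96R.\tag{12}$$

*Step 2: the range of the mean.* Take $d_0\ge64\vee8m_0$. As $F(R)/R^2$ is nondecreasing, $F(R_1)\ge wR_1^2$. For small $R_1$ we get
$$\sum_{k>d/16}k\,\pi_{R_1}(k)\le\sum_{k\ge5}k\,e^{16k}R_1^{k-2}\le1.$$
Thus $m(R_1)\le d/8$.

At the other end, $\pi_{R_0}(2)\le1/K_0$. If $m(R_0)<m_0$, then Markov's inequality, (12) and Lemma 9 give
$$\tfrac12\le\pi_{R_0}([2,2m_0])\le96R_0+\tfrac1{10}+C(K_0^{-1}+96R_0).$$
This is false for large $K_0$ and small $c_0$. Hence $m_0\le m(R)\le d/8$ on $[R_0,R_1]$.

*Step 3: the mean grows at least linearly.* On this range, apply Lemma 9 with $m=m(R)$ and $a=R^{-1/2}$, and use (12):
$$Rm'(R)\ge\sum_k\min\{(k-m)^2,am\}\,\pi_R(k)\ge m-1-C\sqrt R\,m\ge(m-2)(1-C\sqrt R).$$
Here $R_1$ is chosen so that $C\sqrt{R_1}\le1/2$. Integration yields
$$\frac d8\ge m(R_1)-2\ge\frac{R_1}{eR_0}\big(m(R_0)-2\big)\ge\frac{R_1d}{ec_0}.$$
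This is a contradiction for small $c_0$. □

We next need a substitute for the Laplace transform that involves finitely many moments. Truncated exponential series are a standard tool of the cumulant method [13], and we use the following variant. For even $p\ge2$ and centred $\xi$, put
$$f(y)=\sum_{k=0,2,\dots,p}\frac{y^k}{k!},\qquad\mathcal M(\xi)=\sup_{z\in\mathbb R}\frac{\mathbb Ef(z+\xi)}{f(z)}.$$
The functional $\mathcal M$ is convex, is at least $1$, and is submultiplicative on independent sums. In particular $\mathcal M(a\xi)-1\le a(\mathcal M(\xi)-1)$ for $0\le a\le1$.

We have $0\le f''\le f$, and the bound on odd terms preceding (10) gives $|f^{(k)}|\le2f$ for all $k$. So Taylor's formula and (10) yield
$$1+\frac13\sum_{k=2}^p\frac{\mathbb E|\xi|^k}{k!}\le\mathcal M(\xi)\le1+\frac{\mathbb E\xi^2}2+2\sum_{k=3}^p\frac{|\mathbb E\xi^k|}{k!},\tag{13}$$
$$|\mathcal M(\xi)-\mathcal M(\xi')|\le2\sum_{k=2}^p\frac{|\mathbb E\xi^k-\mathbb E\xi'^k|}{k!}.\tag{14}$$

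The next lemma removes gaps on all dyadic scales, as in the Cantor-type construction of [10,11]. The positions of the gaps are averaged by Hoeffding's convexity argument [6].

Put $y_0=\frac12p^{-(\nu-1)_+}$. Given $\lambda>0$, the *level* of an interval $I$ is the least integer $i\ge0$ with $\lambda|I|\le2^iy_0$.

**Lemma 11.** *Let $0<\lambda\le c/H(p)$. There are $\varepsilon_i>0$, $i\ge1$, with $\sum_i\varepsilon_i\le C\lambda H(p)\le1/2$, such that the following hold.*

*(a) If $I$ has level $0$, then $\log\mathcal M(\lambda S_I)\le C\delta$.*

*(b) If $I$ has level $i\ge1$ and $0<u\le\lambda$, there are at most three disjoint subintervals $J$ of $I$, of lower level and of total length less than $|I|$, with*
$$\log\mathcal M(e^{-\varepsilon_i}uS_I)\le\sum_J\log\mathcal M(uS_J)+C\delta\lambda^2.$$

*(c) For every $I$, $\log\mathcal M(\lambda S_I/2)\le C\delta|I|$.*

**Proof.** Let $\Omega(y)=\sum_{k=2}^pk^2y^{k-2}(k!)^{\nu-1}$ and $W=1+\log\Omega\ge1$. Since $k!\le2p^{k-2}$ for $2\le k\le p$, we have $\Omega(y_0)\le C$. Now (a) follows from (13) and $\mathbb E|S_I|^k\le\delta|I|^k(k!)^\nu$.

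If $\nu<1$, comparison with the exponential series gives $W(y)\le Cy^{1/(1-\nu)}$ for $y\ge1$. Put $y_1=p^{1-\nu}$, which equals $2y_0$ if $\nu\ge1$. In both cases $W(y_1)\le Cp$, and therefore $W(y)\le Cp(1+\log(y/y_1))$ for $y\ge y_1$. We deduce
$$\sum_{i\ge1}\frac{W(2^iy_0)^\mu}{2^iy_0}\le CH(p).\tag{15}$$
Indeed, the terms with $y=2^iy_0\ge y_1$ add up to at most $Cp^\mu/y_1=Cp^{\gamma-1}$. Other terms occur only if $\nu<1$, and they are at most $Cy^{(\gamma-1)/(1-\nu)}$ with $1\le y<p^{1-\nu}$.

Let $I$ have level $i\ge1$. Put $j=\lceil2W(2^iy_0)\rceil$, $g=\lceil2j^\mu\rceil$ and $m=\lceil|I|/2\rceil$. Then
$$\frac{2g}m\le\varepsilon_i:=\frac{C\lambda W(2^iy_0)^\mu}{2^iy_0},$$
and (15) gives the bound on $\sum_i\varepsilon_i$.

For $a\in\{1,\dots,m\}$, delete from $I$ the points congruent to one of $a+1,\dots,a+g$ modulo $m$. Let $U_a$ be the sum of the remaining variables. The average of the $U_a$ is $(1-g/m)S_I$, and $1-g/m\ge e^{-\varepsilon_i}$. By convexity, $\mathcal M(e^{-\varepsilon_i}uS_I)\le\mathcal M(uU_a)$ for some $a$. At least one point has been deleted. The remaining points form at most three intervals $J$, each of length at most $|I|/2$, separated by $g$ deleted points.

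Let $U'$ be the sum of independent copies of these $S_J$. Expand $\mathbb EU_a^k$ and factorize each term at the at most two gaps, using (7). For a given gap, at most $k^2s|I|^{k-2}$ tuples have their nearest entries on its two sides at distance $s$. By (6),
$$|\mathbb EU_a^k-\mathbb EU'^k|\le2\delta(k!)^\nu k^2|I|^{k-2}\sum_{s\ge g}s\,r(s)\le C\delta e^{-j/2}(k!)^\nu k^2|I|^{k-2}.$$
Hence (14) gives
$$\mathcal M(uU_a)\le\prod_J\mathcal M(uS_J)+C\delta\lambda^2e^{-j/2}\Omega(2^iy_0).$$
The product is at least $1$, and $e^{-j/2}\Omega(2^iy_0)\le1$. This proves (b).

Finally put
$$\lambda_i=\lambda e^{-\varepsilon_1-\dots-\varepsilon_i}\ge\lambda/2.\tag{16}$$
By induction, $\log\mathcal M(\lambda_iS_I)\le C\delta|I|$ for intervals of level at most $i$, since the deleted point pays for the error term in (b). This proves (c). □

The following lemma shows that logarithmically many orders control all the others.

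**Lemma 12.** *Let $d\ge2\vee\log(\delta|I|)$ be an integer and let $\tau\ge H(p)$. Suppose that $|\Gamma_k(J)|\le k!\tau^k$ for all subintervals $J$ of $I$ and all $2\le k\le d$. Then $\mathbb E|S_I|^k\le k!(C\tau)^k$ for $2\le k\le p$.*

**Proof.** Take $\lambda=c/\tau$ with $c$ small, so that Lemma 11 applies and $\|Q_J\|_\lambda\le1/4$ for all $J\subset I$. Let $i_0$ be the largest $i\ge0$ with $2^iy_0/\lambda\le1/\delta$, and put $i_0=0$ if there is none. By Lemma 11(a),(c), intervals of level at most $i_0$ satisfy $\mathcal M(\lambda S_J/2)\le C$. By convexity they satisfy $\mathcal M(u_{i_0}S_J)\le2$ with $u_{i_0}=\lambda/C$.

Put $u_i=u_{i-1}e^{-\varepsilon_i-5/d}$ for $i>i_0$. We show by induction that $\mathcal M(u_iS_J)\le2$ for all $J\subset I$ of level at most $i$. Let $J$ have level $i$ and put $v=u_{i-1}e^{-\varepsilon_i}$. Lemma 11(b) gives $\mathcal M(vS_J)\le8e^{C\lambda^2}\le9$. By (13), $\sum_{k=2}^pv^k\mathbb E|S_J|^k/k!\le24$. Treating $k\le d$ and $k>d$ separately in (13), we find
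$$\mathcal M(u_iS_J)\le1+2\cdot\tfrac14+48e^{-5}<2.$$

Since $\delta|I|\le e^d$, the level of $I$ is at most $i_0+4d$. Hence $\mathcal M(e^{-21}u_{i_0}S_I)\le2$, and (13) gives the assertion. □

We can now sharpen the estimate of the defects. Put $h(k)=G(k)/k$, a nondecreasing function.

**Lemma 13.** *For $k\ge2$ and every interval $I$,*
$$D_k(I)\le\delta\,k!\,\big(C\min\{\sigma_I+h(k),\,G(k)\}\big)^k.$$

**Proof.** Let $B$ be a subinterval of $I$ with $|B|\le2\ell_k$. By (9), $\sigma_B\le\sigma_I+C$ and $\sigma_B\le C\sqrt{\ell_k}\le CG(k)$. When $\gamma>1$, the last step uses $(1+\mu)/2<\gamma$. By Lemma 8 it is therefore enough to prove
$$|\Gamma_k(B)|\le\delta\,k!\,\big(C(\sigma_B+h(k))\big)^k.\tag{17}$$
Let $p\in\{k,k+1\}$ be even. Note that $|B|\le C^k$ and $H(p)\le Ch(k)$.

Suppose first that $\delta|B|\le1$. Lemma 11(c), convexity and (13) give $\|Q_B\|_R\le\delta|B|/2$ at order $p$, with $R=c/H(p)$. Then $\|P_B\|_R\le\delta|B|$, which implies (17).

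Suppose next that $\delta|B|>1$. Let $d$ be the least even integer with $d\ge d_0\vee\log(2\ell_k)$. Then $d\le C\log(e+k)$, so $d^{\gamma+2}\le Ch(k)$. By Lemma 8 we may apply Lemma 10 with $h=Cd^{\gamma+1}$ to every subinterval of $B$. Together with (9), this verifies the hypothesis of Lemma 12 for $B$, with $\tau=C(\sigma_B+h(k))$. Passing from moments to cumulants gives $|\Gamma_k(B)|\le k!(C\tau)^k$. Since $1<\delta|B|\le\delta C^k$, (17) follows. □

For an even $d\ge d_0$, define
$$w(I)=\sigma_I^2+e^{-d/2}\delta|I|.$$
By (9), $w(I)\le C_1\delta|I|$ with $C_1\ge1$. Also $\sum_iw(J_i)\le w(I)+C_0m$ for any $m$ disjoint subintervals $J_i$ of $I$.

**Lemma 14.** *For $k\ge2$ and every interval $I$, $|\Gamma_k(I)|\le k!\,w(I)\,(CG(k\vee d))^{k-2}$.*

**Proof.** We may assume $k\ge3$, so that $G(k)^2\le C^{k-2}$. For $k>d$, combine (8), Lemma 13 and $\delta|I|\le e^kw(I)$.

For $k\le d$ we use blocks of comparable variance, as in [5]. Divide $I$ from left to right, closing a block when its variance reaches $C_0+1$. Every block $B$ has $\sigma_B\le C$. By (9), the number $m$ of closed blocks is at most $\sigma_I^2$. There are at most $m$ cuts, so $\sum_Bw(B)\le w(I)+Cm\le Cw(I)$.

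Lemma 13 gives $D_l(B)\le\delta\,l!(Ch(d))^l$ for $2\le l\le d$. Since $h(d)^2\le Ce^{d/2}$, Lemma 10 yields
$$|\Gamma_k(B)|\le k!\,w(B)\,(CG(d))^{k-2}.$$
By Lemma 13 again, the cuts contribute at most $\sigma_I^2\,k!(CG(k))^k$. Summing these bounds proves the lemma. □

From now on let $S=S_n/\beta$ and $A=A_n/\beta^2$. Let $d$ be the least even integer $d\ge d_0$ with $e^{-d/2}\delta N\le A$. By Lemma 7,
$$d\le C\Lambda_n,\qquad w(\{1,\dots,N\})\le2A.\tag{18}$$

**Proof of Theorem 3.** Apply Lemma 14 to $\{1,\dots,N\}$, use (18), and multiply by $\beta^k$. □

**Lemma 15.** *Let $p\ge2$ be even and $T=G(d)+H(p)$. For $0<u\le c/T$,*
$$\log\mathcal M(uS)\le\tfrac12u^2(A+1)(1+CuT).$$

**Proof.** Let $\lambda T$ be at most a sufficiently small constant, and put $V=C_1T/\lambda$. Then $\lambda\sqrt V$ is small and $\sqrt V\ge T\vee\lambda^{-1/2}$. Call an interval $I$ *light* if $w(I)\le V$. Intervals of level $0$ are light.

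*Step 1: light intervals.* Let $I$ be light and put $d'=d+\lceil3\log(1/\lambda)\rceil$. Then
$$\log(\delta|I|)\le d/2+\log V\le d',\qquad G(d')\le C(G(d)+\lambda^{-1/2})\le C\sqrt V.$$
All subintervals $J$ of $I$ have $w(J)\le CV$. By Lemma 14, we may apply Lemma 12 with $d'$ and $\tau=C\sqrt V$. It gives
$$\sum_{d'<k\le p}\frac{\lambda^k\,\mathbb E|S_I|^k}{k!}\le\sum_{k>d'}4^{-k}\le\lambda^3.$$

For the lower orders, Lemma 14 and $C\lambda G(d')\le1/2$ give
$$q':=\sum_{k=3}^{d'}\frac{\lambda^k|\Gamma_k(I)|}{k!}\le\lambda^2w(I)\sum_{k\ge3}C\lambda\,G(k\vee d)\,2^{3-k}\le C\lambda^3Tw(I).$$
Put $q=\lambda^2\sigma_I^2/2$. Then $q+q'\le1$ and $(q+q')^2\le C\lambda^4Vw(I)\le C\lambda^3Tw(I)$. At order $d'$ we therefore have
$$\|Q_I\|_\lambda\le e^{q+q'}-1\le q+C\lambda^3Tw(I).$$
The quadratic term of this norm is exactly $q$. So (13) gives
$$\log\mathcal M(\lambda S_I)\le\tfrac12\lambda^2\big(\sigma_I^2+\alpha_0w(I)+1\big),\qquad\alpha_0=C\lambda T.\tag{19}$$

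*Step 2: all intervals.* Put $a_i=\delta2^iy_0/\lambda$. An interval of level $i$ that is not light can exist only if $a_i>V/C_1$, and it satisfies
$$w(I)\ge w_i:=\max\{V,\ e^{-d/2}a_i/2\}.$$
Among these levels at most $Cd$ have $w_i=V$, and after them $w_i$ doubles at each step. Since $d\le T$,
$$\sum_{i:\,a_i>V/C_1}\frac1{w_i}\le\frac{Cd}V\le C\lambda.$$
Put $\alpha_i=\alpha_{i-1}+C_2/w_i$ at these levels and $\alpha_i=\alpha_{i-1}$ at the others, with a constant $C_2$ fixed below. Then $\alpha_i\le C\lambda T\le1$.

With $\lambda_i$ from (16), we claim that every interval of level at most $i$ satisfies
$$\log\mathcal M(\lambda_iS_I)\le\tfrac12\lambda^2\big(\sigma_I^2+\alpha_iw(I)+1\big).$$
For light intervals this follows from (19). Let $I$ have level $i$ and not be light. Lemma 11(b), the induction hypothesis, (9) and $\alpha_{i-1}\le1$ bound the left side by
$$\tfrac12\lambda^2\big(\sigma_I^2+\alpha_{i-1}w(I)+C_2\big),$$
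where $C_2$ depends only on $C_0$ and the constant in Lemma 11(b). Since $C_2\le(C_2/w_i)\,w(I)$, the claim follows.

Apply the claim to $\{1,\dots,N\}$. By (18) and the bound $\sum_i\varepsilon_i\le C_3\lambda T$,
$$\log\mathcal M(\lambda e^{-C_3\lambda T}S)\le\tfrac12\lambda^2(A+1)(1+C\lambda T).$$
Finally choose $\lambda=ue^{2C_3uT}$. For small $uT$ we have $\lambda\le2u$, hence $\lambda e^{-C_3\lambda T}\ge u$, and the lemma follows. □

**Proof of Theorem 1.** For $x\le1$, Cantelli's inequality gives
$$\mathbb P(S_n\ge\sqrt{2A_nx})\le(1+2x)^{-1}\le e^{-x}.\tag{20}$$

Let $x>1$. Let $p$ be the least even integer with $p\ge C_4x$, where $C_4\ge16$ is a large absolute constant. Put
$$v=\sqrt{A+1}+C_5T\sqrt x,\qquad u=\sqrt{2x}/v.$$
For large $C_5$ we have $uT\le c$ and $(A+1)(1+CuT)\le v^2$. So Lemma 15 gives $\mathcal M(uS)\le e^x$.

Let $\Phi(y)=f(p/8+y)/f(p/8)$. This function is convex, and $\mathbb E\Phi(uS)\le e^x$. On $[0,p/4]$, the differences $f-\cosh$ and $f'-\sinh$ tend to zero uniformly as $p\to\infty$. Since $2x\le p/8$, for large $C_4$ we get $\Phi(2x)\ge e^{2x}-0.1$. Likewise the tangent $b_0+b_1y$ to $\Phi$ at $-1$ has $b_0\ge0.72$ and $b_1\le0.38$, because $(b_0,b_1)\to(2/e,1/e)$.

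The function $\Phi(y)-b_0-b_1y$ is nonnegative, and nondecreasing for $y\ge-1$. By Markov's inequality,
$$\mathbb P(uS\ge2x)\le\frac{e^x-b_0}{e^{2x}-0.1-b_0-2b_1x}\le e^{-x}.$$
The last step holds because $b_0(e^x-1)\ge2b_1x+0.1$ for $x\ge1$. Now $2x/u\le\sqrt{2Ax}+CTx$ and $T\le C(G(\Lambda_n)+H(x))$. Multiplying by $\beta$ proves (4).

To prove (5), let $t>0$ and write its right side as $e^{-x}$. Then $t^2-2A_nx=2xB_n^{1/\gamma}t^{2-1/\gamma}$ and $x\le(t/B_n)^{1/\gamma}$. Hence
$$t-\sqrt{2A_nx}\ge xB_n(t/B_n)^{1-1/\gamma}\ge B_nx^\gamma.$$
If $x\le1$, apply (20). If $x>1$, apply (4), noting that $B_nx^\gamma\ge Cb(x\Lambda_n^\gamma+x^\gamma)$. □

### 6.2. Proofs of some auxiliary results

**Proof of Lemma 7.** Put
$$\omega=\frac{K^2L_1}{M^2L_2},\qquad j_0=1+\lceil\log(e+\omega)\rceil,\qquad L=\lceil2eL_2j_0^\mu\rceil,\qquad N=\lceil n/L\rceil.$$
Let $\beta=aML$ with a large constant $a$, and let $Y_i$ be $\beta^{-1}$ times the sum of the $X_t$ with $\lceil t/L\rceil=i$. Put $\delta_0=(n\wedge L)K^2L_1/(ML)^2$ and $\delta=\delta_0\wedge1$. Then $\beta\le Cb$ and $\delta N\beta^2\le2a^2nK^2L_1$.

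By (3), $\mathbb E|Y_i|^k\le a^{-k}(k!)^\nu$. For even $k$, expand $\mathbb EY_i^k$ and apply (1) with $u=1$. Summing $\rho$ over the distance between the two smallest indices gives
$$\mathbb EY_i^k\le k^2(2/a)^k\delta_0(k!)^\nu.$$
The Cauchy–Schwarz inequality handles odd $k\ge3$. For large $a$ we obtain $\mathbb E|Y_i|^k\le\frac12\delta(k!)^\nu$ for all $k\ge2$. By Hölder's inequality, the covariance in (7) is at most $\delta(k!)^\nu$. This settles the gaps $0$ and $1$.

Now let the gap be $s\ge2j^\mu$ with an integer $j\ge1$. Then $n\ge L$, so $\delta_0=K^2L_1/(M^2L)\le\omega$. The original indices are at distance at least $g=(s-1)L\ge j^\mu L$. Monotonicity of $\rho$ and (2) give
$$\rho(g)\,\frac{g^{m+1}}{m+1}\le L_1L_2^m(m!)^\mu$$
for every integer $m\ge1$. With $m=jj_0$ it follows that
$$\rho(g)\le\frac{L_1}g\Big(\frac{2L_2m^\mu}g\Big)^m\le\frac{L_1}Le^{-jj_0}.$$
By (1) and multilinearity, the covariance in (7) is at most $\delta_0e^{-jj_0}(k!)^\nu$. Since $jj_0\ge j+j_0-1$ and $\delta_0e^{1-j_0}\le\delta$, this is at most $\delta e^{-j}(k!)^\nu$. Taking the infimum over admissible $j$ proves (7). □

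**Proof of Lemma 9.** Let $Z$ have law $\Pi_y$. Suppose first that $|y-m|\le10\sqrt m$, with $m$ large.

For $i\le4$, the sum $\sum_k(k-y)^i(-y)^k/k!$ is $e^{-y}$ times a polynomial in $y$. So conditioning a Poisson($y$) variable to be even changes its first four moments about $y$ by $O(e^{-y})$. Removing the value $0$ and the values above $d\ge4y$ changes them by $O(e^{-cy})$. Thus, uniformly as $m\to\infty$,
$$\mathbb E(Z-m)^2=y+(y-m)^2+o(1)\ge m-1,\qquad\mathbb E(Z-m)^4\le Cm^2.$$
The first assertion follows in this range from $\min(s,t)\ge s-s^2/t$.

At $y=m+10\sqrt m$, Chebyshev's inequality gives $\mathbb P(Z\ge m+2\sqrt m)\ge1/2$. The family $\Pi_y$ has monotone likelihood ratio, so this remains true for larger $y$. In the same way $\mathbb P(Z\le m-2\sqrt m)\ge1/2$ for $y\le m-10\sqrt m$. In both cases $\mathbb E\min\{(Z-m)^2,am\}\ge2m$. This proves the first assertion and fixes $m_0$.

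For the second assertion, let $k_0$ be the least even integer above $2m_0$. There is an absolute constant $y^*$ such that $\Pi_y([2,2m_0])\le\Pi_y(k_0)/10$ for $y\ge y^*$. For $y\le y^*$ we have $\Pi_y(2)\ge y^2/(2\cosh y-2)\ge c$. The assertion follows in both cases. □
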